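# The volume of the expected convex hull and the expected volume of the convex hull

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a random vector in $\mathbb R^d$ with finite first moment, let $w_m$ be the volume of the expected convex hull of $m$ independent observations, and let $v_n$ be the expected volume of the convex hull of $n$ of them. We prove that
$$v_{m+d-1}\le w_m\le v_{md}\le \frac{d^d}{d!}\,w_m\qquad\text{for all } m\ge2,$$
and that none of the three constants can be replaced by a better one depending only on $d$.

For $m\ge3$ and $n\ge md$, the supremum of $v_n/w_m$ over all nondegenerate distributions is exactly $\binom nd m^{-d}$. For $d+1\le n\le m+d-1$, the same number gives the infimum up to a factor of at most $e$, and gives it exactly if $n\le d+2$. The multivariate Gini mean difference $w_2/2$ lies between $(11/10)^{d-1}$ and $2^{d-1}$ times the volume of the lift zonoid, and the upper bound is attained.

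*Keywords:* Convex hull, Depth function, Hlawka's inequality, Lift zonoid, Multivariate Gini mean difference, Random polytope, Selection expectation

*AMS subject classifications:* 60D05, 52A40, 62H05

## 1 Introduction and preliminaries

The convex hull of a sample can be used to measure centrality in two ways, both proposed by Cascos [6]. Let $\xi_1,\xi_2,\dots$ be independent copies of a random vector $\xi$ in $\mathbb R^d$, and write $C_n:=\mathrm{co}\{\xi_1,\dots,\xi_n\}$. The random variable $\mathrm{degree}(x;P_\xi)$ is the first $n$ for which $x\in C_n$. The *expected convex hull depth* has as central regions the selection expectations $\mathrm D_{\rm ch}^{1/m}(P_\xi)=\mathbb EC_m$, which had been studied by Vitale [15]. Each construction leads to a measure of scatter. Throughout the paper we assume that $\mathbb E\|\xi\|<\infty$.

**Definition 1.** *For $n\ge d+1$ and $m\ge2$, let*
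$$v_n:=\mathbb E\,\mathrm{vol}_d\,C_n=\int_{\mathbb R^d}\Pr\big(\mathrm{degree}(x;P_\xi)\le n\big)\,\mathrm dx,\qquad w_m:=\mathrm{vol}_d\,\mathbb EC_m .$$

The number $v_{d+1}$ is the integral of the simplicial depth, and it is one of the scatter measures of Oja [13]. The number $\mathrm M_d(\xi):=w_2/2$ is the *multivariate Gini mean difference* of [6, equation (13)]. All these quantities vanish if $\xi$ is concentrated on a hyperplane. Otherwise they are positive, and we call $\xi$ *nondegenerate*.

On the line, $v_n=w_n$. We ask what is left of this identity in higher dimensions. *How many observations are needed for their convex hull to be, on average, as large as the expected convex hull of $m$ observations, and how far apart can $v_n$ and $w_m$ be?* We will see that the answer to the first question is $md$ for every distribution, in the sense that
$$w_m^{1/d}\le v_{md}^{1/d}\le e\,w_m^{1/d}.$$

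We have not found these questions in the literature. The closest general result is the Brunn–Minkowski inequality for random sets of Vitale [16]: every integrably bounded random compact convex set $X$ satisfies
$$\mathbb E(\mathrm{vol}_d\,X)^{1/d}\le(\mathrm{vol}_d\,\mathbb EX)^{1/d}.\tag{1}$$
This gives no upper bound on $\mathbb E\,\mathrm{vol}_d\,X$. For $d\ge2$, the stronger inequality $\mathbb E\,\mathrm{vol}_d\,X\le\mathrm{vol}_d\,\mathbb EX$ fails already for a ball of nonconstant radius. We will prove it for $X=C_n$.

More is known for special distributions. Bárány and Vitale [2] compare expected convex hulls of uniform samples with floating bodies. Fresen and Vitale [8] show that $C_n$ concentrates around $\mathbb EC_n$ when $\xi$ is log-concave and $n$ is exponentially large in $d$. Dafnis *et al.* [7] compare random polytopes in an isotropic convex body with centroid bodies of order $\log(n/d)$. For arbitrary distributions, Hayakawa *et al.* [9] show that $\lceil 3d/\alpha\rceil$ observations capture a point of halfspace depth $\alpha$ with probability at least $1/2$. Their result involves the same factor $d$ in the sample size, and it bounds $v_n$ from below in terms of halfspace central regions.

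We write $h(K,u)$ for the support function of $K$, so that $h(\mathbb EX,u)=\mathbb Eh(X,u)$. For the Brunn–Minkowski inequality, mixed volumes and Kubota's formula we refer to Schneider [14]. If $\zeta_1,\dots,\zeta_d$ are independent copies of an integrable random vector $\zeta$ in $\mathbb R^d$, then, by Vitale [17],
$$\mathrm{vol}_d\,\mathbb E\,\mathrm{co}\{0,\zeta\}=\frac1{d!}\,\mathbb E|\det(\zeta_1,\dots,\zeta_d)|.\tag{2}$$
The *lift zonoid* of Koshevoy and Mosler [10, 11] is $\widehat Z:=\mathbb E\,\mathrm{co}\{0,(1,\xi)\}\subset\mathbb R^{d+1}$. It is compact, convex and symmetric about $\frac12(1,\mathbb E\xi)$. By (2), its volume is $v_{d+1}/(d+1)$.

Section 2 compares the first terms of the two sequences, $w_2$ and $v_{d+1}$. Arbitrary sample sizes are treated in Section 3. The main results are Theorems 4, 9 and 10, and the optimality of the constants in the last two is examined in Subsection 3.3. Section 4 lists what remains open.

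## 2 Multivariate Gini mean difference

By (2), $w_2$ is an expected determinant whose columns join $d$ disjoint pairs of observations. In the determinant that gives $v_{d+1}$, all columns start at the same observation. We will pass from one to the other one column at a time.

### 2.1 Elementary inequalities

The first statement below is a case of the extension of Hlawka's inequality due to Adamović [1]. The second is a form of the classical inequality $\mathbb E|X-Y|\le\mathbb E|X+Y|$ for i.i.d. variables, see [5].

**Lemma 2.** *Let $\lambda_1,\dots,\lambda_N$ be real numbers with sum zero. Then*

*i.* $\ \sum_{a<b}|\lambda_a+\lambda_b|\le(N-2)\sum_a|\lambda_a|$*, with equality if at most one of the numbers is positive;*

*ii.* $\ \sum_{a\ne b}|\lambda_a+\lambda_b|\ge\sum_{a\ne b}\max\{|\lambda_a|,|\lambda_b|\}-\sum_a|\lambda_a|$*, where the double sums run over ordered pairs.*

*Proof.* We may assume that $\Lambda:=\frac12\sum_a|\lambda_a|>0$. The positive numbers add up to $\Lambda$ and the negative ones to $-\Lambda$. The difference $|\lambda_a|+|\lambda_b|-|\lambda_a+\lambda_b|$ vanishes unless $\lambda_a\lambda_b<0$, in which case it equals
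$$2\min\{|\lambda_a|,|\lambda_b|\}\ge 2|\lambda_a\lambda_b|/\Lambda .$$
Hence the sum of these differences over $a<b$ is at least $2\Lambda$, with equality if only one number is positive. This proves *i*.

For *ii*, we sum over all ordered pairs, including the diagonal:
$$\sum_{a,b}\big(|\lambda_a+\lambda_b|-|\lambda_a-\lambda_b|\big)=2\int_0^\infty\Big(\sum_{a:\,|\lambda_a|>t}\mathrm{sign}\,\lambda_a\Big)^2\mathrm dt\ge0 .$$
The diagonal contributes $2\sum_a|\lambda_a|$. It remains to add, for each $a\ne b$, the identity $|\lambda_a+\lambda_b|+|\lambda_a-\lambda_b|=2\max\{|\lambda_a|,|\lambda_b|\}$. □

**Lemma 3.** *Let $(x_i,x_i')$, $i=1,2,3$, be pairs of nonnegative numbers with $x_1x_1'=x_2x_2'+x_3x_3'$. The average of $\max\{x,y\}$ over the twelve choices of two numbers from different pairs is at least $11/10$ times the average of the six numbers.*

*Proof.* Let $X_1,X_2,X_3$ be independent, with $X_i$ equal to $x_i$ or $x_i'$ with probability $1/2$ each. Put
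$$\mu_i:=\mathbb EX_i,\qquad\delta_i:=|x_i-x_i'|/2,\qquad\rho_{ij}:=\mathbb E|X_i-X_j| .$$
By homogeneity we may assume that $\mu_1+\mu_2+\mu_3=1$. Since $2\max\{x,y\}=x+y+|x-y|$, the claim is that $\rho_{12}+\rho_{13}+\rho_{23}\ge1/5$.

Suppose that this fails. From $\rho_{23}\le\rho_{12}+\rho_{13}$ we get $\delta_2,\delta_3\le\rho_{23}<1/10$. From $3\mu_1-1\le\rho_{12}+\rho_{13}<1/5$ we get $\mu_1<2/5$ and $\mu_2+\mu_3>3/5$. But then
$$\mu_1^2\ge x_1x_1'=\mu_2^2+\mu_3^2-\delta_2^2-\delta_3^2>\frac9{50}-\frac1{50}=\frac4{25},$$
which is a contradiction. □

### 2.2 Comparison with the volume of the lift zonoid

On the line, the Gini mean difference is the area of the lift zonoid. In $\mathbb R^d$, the ratio of the two quantities is exponential in $d$ for every nondegenerate distribution.

**Theorem 4.** *Every random vector $\xi$ in $\mathbb R^d$ with finite first moment satisfies*
$$\Big(\frac{11}{10}\Big)^{d-1}\frac{v_{d+1}}{d+1}\ \le\ \mathrm M_d(\xi)\ \le\ 2^{d-1}\,\frac{v_{d+1}}{d+1}.$$
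*The upper bound is an equality whenever $\xi$ takes only $d+1$ values.*

*Proof.* Let $\zeta_1,\dots,\zeta_d$ be independent copies of $\xi_2-\xi_1$, independent of the observations. For $1\le j\le d$, put
$$\Delta_j:=\mathbb E\big|\det(\xi_2-\xi_1,\dots,\xi_{j+1}-\xi_1,\zeta_{j+1},\dots,\zeta_d)\big| .$$
Then $\Delta_d=d!\,v_{d+1}$. As $\mathbb EC_2$ is a translate of $\mathbb E\,\mathrm{co}\{0,\xi_2-\xi_1\}$, formula (2) gives $\Delta_1=d!\,w_2$. Both bounds follow by multiplying the inequalities
$$\frac{11}{10}\cdot\frac j{j+1}\,\Delta_j\le\Delta_{j-1}\le\frac{2j}{j+1}\,\Delta_j,\qquad 2\le j\le d,\tag{3}$$
which we now prove.

Fix $j$ and condition on $\zeta_{j+1},\dots,\zeta_d$. It suffices to prove (3) for the conditional expectations, for which we keep the same notation. If these vectors are linearly dependent, all terms vanish. Otherwise there is a linear map $L:\mathbb R^d\to\mathbb R^j$, whose kernel is their span, such that
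$$\det(y_1,\dots,y_j,\zeta_{j+1},\dots,\zeta_d)=\det(Ly_1,\dots,Ly_j)\quad\text{for all }y_1,\dots,y_j .$$
Let $z_i:=(1,L\xi_i)\in\mathbb R^{j+1}$, and define
$$\lambda_a:=(-1)^a\det(z_1,\dots,z_{a-1},z_{a+1},\dots,z_{j+2}),\qquad1\le a\le j+2 .$$
Cramer's rule gives $\sum_a\lambda_az_a=0$, and in particular $\sum_a\lambda_a=0$. Permuting the observations permutes the $\lambda_a$, up to a common sign. Moreover,
$$|\lambda_1+\lambda_2|=|\det(z_1-z_2,z_3,\dots,z_{j+2})|=\big|\det\big(L(\xi_4-\xi_3),\dots,L(\xi_{j+2}-\xi_3),L(\xi_1-\xi_2)\big)\big| .$$
Therefore $\mathbb E|\lambda_a|=\Delta_j$ and $\mathbb E|\lambda_a+\lambda_b|=\Delta_{j-1}$ for $a\ne b$. Lemma 2.*i* yields $\binom{j+2}2\Delta_{j-1}\le j(j+2)\Delta_j$, which is the upper bound in (3). Lemma 2.*ii* yields
$$\Delta_{j-1}\ge\mathbb E\max\{|\lambda_1|,|\lambda_2|\}-\frac{\Delta_j}{j+1}.\tag{4}$$

To estimate the maximum we use one more observation. For $1\le a<b\le4$, let $p_{ab}:=|\det(z_a,z_b,z_5,\dots,z_{j+3})|$. By the three-term Plücker relation, one of the products $p_{12}p_{34}$, $p_{13}p_{24}$, $p_{14}p_{23}$ is the sum of the other two. Any two of the $p_{ab}$ with exactly one common index have the joint distribution of $(|\lambda_1|,|\lambda_2|)$. Taking expectations in Lemma 3, we obtain
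$$\mathbb E\max\{|\lambda_1|,|\lambda_2|\}\ge\tfrac{11}{10}\Delta_j .$$
Together with (4), this gives the lower bound in (3).

Finally, let $\xi$ take $d+1$ values, which we may assume to be the vertices of a simplex. If $\zeta_{j+1},\dots,\zeta_d$ are linearly independent, the corresponding edges form a forest with $j+1$ components on these vertices, and $L$ is constant on each component. So two of $z_1,\dots,z_{j+2}$ coincide, and at most two of the $\lambda_a$ are nonzero. Equality then holds in Lemma 2.*i* at every step. □

**Example 5.** Let $\xi$ be standard normal, and let $g:=\mathbb E|\det(\xi_1,\dots,\xi_d)|$. Then $\Delta_1=2^{d/2}g$. The rows of the matrix that defines $\Delta_d$ are independent centred normal vectors whose covariance matrix has determinant $d+1$, so $\Delta_d=\sqrt{d+1}\,g$. Hence $w_2/v_{d+1}=2^{d/2}/\sqrt{d+1}$.

## 3 Expected convex hull

### 3.1 Sections of the lift zonoid

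For $t\in[0,1]$, let
$$Z_t:=\{x\in\mathbb R^d:(t,x)\in\widehat Z\},\qquad\psi(t):=(\mathrm{vol}_d\,Z_t)^{1/d}.$$
For $t>0$, the set $Z_t/t$ is the zonoid trimmed region of level $t$. If $q_u$ is the quantile function of $\langle\xi,u\rangle$, then
$$h(Z_t,u)=\int_0^tq_u(1-s)\,\mathrm ds,\tag{5}$$
see [10] or [12, Proposition 5.1]. In particular, $\psi$ is continuous and $\psi(0)=0$. It is concave by the Brunn–Minkowski inequality, and $\psi(t)=\psi(1-t)$ by the symmetry of $\widehat Z$.

We will control both sequences by this one function. The representation of $\mathbb EC_m$ in the next proof is known, see [12, Example 2.8].

**Lemma 6.** *For $m\ge2$,*
$$m(m-1)\int_0^1(1-t)^{m-2}\psi(t)\,\mathrm dt\ \le\ w_m^{1/d}\ \le\ m\,\psi(1/m).$$

*Proof.* Let $T$ have density $(m-1)(1-t)^{m-2}$ on $[0,1]$, so that $\mathbb ET=1/m$. By (5) and integration by parts,
$$h(\mathbb EC_m,u)=m\int_0^1(1-s)^{m-1}q_u(1-s)\,\mathrm ds=m\,\mathbb Eh(Z_T,u).$$
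Thus $\mathbb EC_m=m\,\mathbb EZ_T$, and the first inequality is (1). Since (5) is concave in $t$, Jensen's inequality gives $\mathbb EZ_T\subset Z_{1/m}$, which proves the second. □

For $v_n$ there is an exact formula, whose case $n=d+1$ is the volume formula for the lift zonoid [11]. A lift-zonotope identity for random polytopes is used in the recent preprint [18] to study the expected number of vertices. We claim no priority for the formula, and we include a proof because we need it for all distributions.

**Lemma 7.** *For $n\ge d+1$,*
$$v_n=\binom nd(n-d)\int_0^1(1-t)^{n-d-1}\psi(t)^d\,\mathrm dt .\tag{6}$$

*Proof.* Suppose first that $\xi$ takes the values $x_1,\dots,x_N$ with probabilities $p_1,\dots,p_N$. For $y\in[0,\infty)^N$, let
$$Y(y):=\sum_{i=1}^N\mathrm{co}\{0,y_i(1,x_i)\},\qquad F(y):=\int_{Y(y)}e^{-t}\,\mathrm dt\,\mathrm dx .$$
Fix $i$, let $Y'$ be the sum of the other segments, and integrate along the lines $t\mapsto(t,z+tx_i)$, $z\in\mathbb R^d$. A line that misses $Y'$ also misses $Y(y)$. A line that meets $Y'$ for $t\in[\alpha,\beta]$ meets $Y(y)$ for $t\in[\alpha,\beta+y_i]$, and it contributes $e^{-\alpha}-e^{-\beta}e^{-y_i}$. Hence $F$ is affine in each of the variables $e^{-y_i}$.

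For $I\subset\{1,\dots,N\}$, put $V_I:=\mathrm{vol}_d\,\mathrm{co}\{x_i:i\in I\}$. Let $y_i\to\infty$ for $i\in I$, with $y_i=0$ otherwise. Then $Y(y)$ increases to the cone spanned by the vectors $(1,x_i)$, $i\in I$, and $F(y)\to d!\,V_I$. These limits determine a multiaffine function, so
$$F(y)=d!\sum_IV_I\prod_{i\in I}(1-e^{-y_i})\prod_{i\notin I}e^{-y_i}.$$
Take $y_i=sp_i$, so that $Y(y)=s\widehat Z$, and multiply by $e^s$:
$$s^{d+1}\int_0^1e^{s(1-t)}\psi(t)^d\,\mathrm dt=d!\sum_IV_I\prod_{i\in I}(e^{sp_i}-1).$$
The coefficient of $s^n/n!$ in the last product is the probability that the set of values taken by $\xi_1,\dots,\xi_n$ is $\{x_i:i\in I\}$. Comparing coefficients gives (6).

In general, choose measurable maps $g_k$ with finite range such that $g_k(x)\to x$ and $\|g_k(x)\|\le\|x\|$. The lift zonoids of $g_k(\xi)$ converge to $\widehat Z$ in the Hausdorff metric. The right-hand side of (6) is the integral of a polynomial over the lift zonoid, so it converges. The left-hand side converges by dominated convergence. Indeed, the volume of a convex hull is continuous in the points, and by Carathéodory's theorem and Hadamard's inequality it is here at most $\binom n{d+1}\prod_{i\le n}(1+\|\xi_i\|)$. □

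### 3.2 Volume inequalities

We have to compare an $L^d$ norm of the concave function $\psi$ with an $L^1$ norm taken with a different weight. As is usual for reverse Hölder inequalities of the type of Berwald [3], we reduce the problem to extreme concave functions. Because $\psi$ is symmetric, these are the trapezoids
$$\tau_a(t):=\min\{t,a,1-t\},\qquad0<a\le1/2 .$$
Let $\Phi_n(a)$ be the right-hand side of (6) with $\tau_a$ in place of $\psi$, and write $b:=1-a$. Differentiation under the integral gives
$$\Phi_n'(a)=d\binom nda^{d-1}\big(b^{n-d}-a^{n-d}\big),\qquad\text{so}\qquad\Phi_n(a)=\Pr\big(\mathrm{Binom}(n,a)\ge d\big)-\binom{n-1}{d-1}a^n.\tag{7}$$
Conditioning on the last trial, we find that
$$\Phi_n(1/2)=\Pr\big(\mathrm{Binom}(n-1,1/2)\ge d\big).\tag{8}$$
The computation (7), with $1$ and $m$ in place of $d$ and $n$, also gives
$$G_m(a):=m(m-1)\int_0^1(1-t)^{m-2}\tau_a(t)\,\mathrm dt=1-a^m-b^m .$$

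**Proposition 8.** *For all $m\ge2$ and $n\ge d+1$,*
$$\Phi_n(1/m)\,w_m\ \le\ v_n\ \le\ \Big(\sup_{0<a\le1/2}\frac{\Phi_n(a)}{G_m(a)^d}\Big)\,w_m .$$

*Proof.* By concavity and symmetry, $\psi\ge m\psi(1/m)\,\tau_{1/m}$. Lemma 6 then gives $\psi\ge w_m^{1/d}\tau_{1/m}$, and the lower bound follows from (6).

On $(0,1/2)$, the right derivative of $\psi$ is nonnegative, nonincreasing and right-continuous. It can therefore be written as $t\mapsto\nu((t,1/2])$ for a $\sigma$-finite measure $\nu$ on $(0,1/2]$. Integration and symmetry give $\psi=\int\tau_a\,\nu(\mathrm da)$. Let $S$ denote the supremum in the statement. By (6), Minkowski's integral inequality and Lemma 6,
$$v_n^{1/d}\le\int\Phi_n^{1/d}\,\mathrm d\nu\le S^{1/d}\int G_m\,\mathrm d\nu=S^{1/d}\,m(m-1)\int_0^1(1-t)^{m-2}\psi(t)\,\mathrm dt\le(Sw_m)^{1/d}.\qquad\square$$

To evaluate the supremum, put $k:=m-1$ and consider, for $0<a<1/2$,
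$$R(a):=\frac{\Phi_n'(a)}{(G_m^d)'(a)}=\frac1{m^d}\binom nd\Big(\frac{ma}{G_m(a)}\Big)^{d-1}\,\frac{b^{n-d}-a^{n-d}}{b^k-a^k}.\tag{9}$$
The ratio $\Phi_n(a)/G_m(a)^d$ is the mean of $R$ over $(0,a)$ with respect to the positive weight $(G_m^d)'$. It is therefore at most $\sup R$. If $R$ is nondecreasing, the ratio is largest at $a=1/2$. We will also use that
$$b^l-a^l\ \text{ is nonincreasing in the integer }l\ge1,\tag{10}$$
since consecutive terms differ by $ab(b^{l-1}-a^{l-1})\ge0$.

**Theorem 9.** *Let $\xi$ have finite first moment, and let $m\ge2$ and $n\ge md$. Then $w_m\le v_n$. If $m\ge3$, then also*
$$v_n\le\frac1{m^d}\binom nd\,w_m .\tag{11}$$
*For $m=2$ we have $v_{2d}\le2^{d-1}w_2$.*

*Proof.* Let $P_1,\dots,P_d$ be the convex hulls of $d$ disjoint groups of $m$ observations among the first $n$. By the monotonicity of the mixed volume, $V(P_1,\dots,P_d)\le\mathrm{vol}_d\,C_n$. As a function of any one argument, the mixed volume is the integral of the support function against a finite measure determined by the other arguments. Taking expectations one group at a time, we obtain
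$$\mathbb EV(P_1,\dots,P_d)=V(\mathbb EP_1,\dots,\mathbb EP_d)=w_m .$$
Hence $w_m\le v_n$.

Let $m\ge3$. Since $n-d\ge kd$, statement (10) gives
$$\frac{b^{n-d}-a^{n-d}}{b^k-a^k}\le\frac{b^{kd}-a^{kd}}{b^k-a^k}=\sum_{i=0}^{d-1}a^{ki}b^{k(d-1-i)}\le(a^k+b^k)^{d-1}.$$
In the expansion $G_m(a)=\sum_{i=1}^{m-1}\binom mia^ib^{m-i}$, the terms $i=1$ and $i=m-1$ are distinct. Therefore
$$G_m(a)\ge mab^k+ma^kb\ge ma(a^k+b^k).$$
By (9), $R\le\binom ndm^{-d}$, and Proposition 8 yields (11).

If $m=2$ and $n=2d$, then $G_2(a)=2ab$, and $R(a)$ is a constant multiple of $\sum_{i=0}^{d-1}(a/b)^i$, which is nondecreasing. By (8), the supremum in Proposition 8 equals $2^d\,\Phi_{2d}(1/2)=2^{d-1}$. □

For small samples both inequalities are reversed, the second one up to an absolute constant.

**Theorem 10.** *Let $\xi$ have finite first moment, and let $m\ge2$ and $d+1\le n\le m+d-1$. Then*
$$\frac1{e\,m^d}\binom nd\,w_m\ \le\ v_n\ \le\ w_m .$$
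*If $n\le d+2$, the factor $e$ can be omitted.*

*Proof.* Since $v_n$ is nondecreasing in $n$, it is enough to prove the upper bound for $n=m+d-1$. Then $n-d=k$, and $R(a)$ is a constant multiple of $(a/G_m(a))^{d-1}$. This is nondecreasing, because $G_m$ is concave and vanishes at $0$. By (8), the supremum in Proposition 8 equals
$$\frac{\Pr\big(\mathrm{Binom}(k+d-1,1/2)\ge d\big)}{(1-2^{-k})^d}.$$
If a fair coin shows $d$ heads within $k+d-1$ tosses, then each of the $d$ independent waiting times for the next head is at most $k$. So the quotient is at most $1$.

We turn to the lower bound, and first let $n\le d+2$. Let $F_u$ be the distribution function of $\langle\xi,u\rangle$. The expected range of $m$ copies of this variable is
$$h(\mathbb EC_m,u)+h(\mathbb EC_m,-u)=\int_{\mathbb R}\big(1-F_u(y)^m-(1-F_u(y))^m\big)\,\mathrm dy .$$
If $m$ Bernoulli trials arranged on a circle are not all equal, then some success is followed by a failure. Thus $1-p^m-(1-p)^m\le mp(1-p)$ for $p\in[0,1]$, with equality when $m=2$. It follows that
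$$\mathbb EC_m+(-\mathbb EC_m)\subset\frac m2\big(\mathbb EC_2+(-\mathbb EC_2)\big).$$
The left-hand set has volume at least $2^dw_m$ by the Brunn–Minkowski inequality. The right-hand set has volume $m^dw_2$, because $\mathbb EC_2$ is centrally symmetric. With Theorem 4, we obtain
$$\frac{w_m}{m^d}\le\frac{w_2}{2^d}\le\frac{v_{d+1}}{\binom{d+1}d}=\frac{v_{d+2}}{\binom{d+2}d}.$$
The last equality, an identity of Buchta [4], follows from (6) and the symmetry of $\psi$.

If $n\ge d+3$, then $k\ge n-d\ge3$. Take $a=1/m$ and restrict the integral that defines $\Phi_n(a)$ to $[a,b]$. By (10),
$$\Phi_n(1/m)\ge\binom nda^d\big(b^{n-d}-a^{n-d}\big)\ge\binom nda^d\big(b^k-a^k\big)=\frac1{m^d}\binom nd\,\frac{1-k^{-k}}{(1+1/k)^k}.$$
We have $k\log(1+1/k)\le1-\frac1{2k}+\frac1{3k^2}\le1-\frac1{3k}$ and $k^k\ge3k+1$. So the last fraction is at least $e^{-1}(1+\frac1{3k})(1-k^{-k})\ge e^{-1}$. Proposition 8 completes the proof. □

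**Corollary 11.** *For every random vector in $\mathbb R^d$ with finite first moment and every $m\ge2$,*
$$v_{m+d-1}\le w_m\le v_{md}\le\frac{d^d}{d!}\,w_m\le e^dw_m .$$
*More generally, the intrinsic volumes $V_j$, $1\le j\le d$, satisfy*
$$\mathbb EV_j(C_{m+j-1})\le V_j(\mathbb EC_m)\le\mathbb EV_j(C_{mj})\le\frac{j^j}{j!}\,V_j(\mathbb EC_m).$$

*Proof.* The first chain follows from Theorems 9 and 10, since $\binom{md}dm^{-d}\le d^d/d!$ and $2^{d-1}\le\prod_{i=1}^{d-1}(1+1/i)^i=d^d/d!$. Orthogonal projections commute with convex hulls and with selection expectations. For the second chain, apply the first to the projections of $\xi$ on $j$-dimensional subspaces, and average by Kubota's formula. □

### 3.3 Examples

The optimality statements all come from distributions on the vertices of a simplex, some of which are rarely observed.

**Example 12.** Fix $m\ge2$, $n\ge d+1$ and $0\le j\le d$, and let $e_1,\dots,e_d$ be the standard basis. Let $\xi$ take each of the values $e_{j+1},\dots,e_d$ with probability $\varepsilon$, and divide the remaining mass equally among $0,e_1,\dots,e_j$.

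The volume of $C_n$ is $1/d!$ if all vertices are observed, and it is zero otherwise. Let $\pi_j(N)$ be the probability that $N$ uniform draws from $j+1$ objects show all of them. As $\varepsilon\to0$,
$$\frac{v_n}{\varepsilon^{d-j}}\longrightarrow\frac1{d!}\,\frac{n!}{(n-d+j)!}\,\pi_j(n-d+j).$$

Let $K_{j,m}\subset\mathbb R^j$ be the expected convex hull of $m$ uniform draws from $\{0,e_1,\dots,e_j\}$. For every $u\in\mathbb R^d$,
$$h\big(\mathbb EC_m,(u_1,\dots,u_j,u_{j+1}/\varepsilon,\dots,u_d/\varepsilon)\big)\longrightarrow h\big(K_{j,m},(u_1,\dots,u_j)\big)+m\sum_{i>j}\max\{u_i,0\}.$$
The two terms come from the samples with no rare observation and with exactly one. All other samples contribute $O(\varepsilon)$. Hence $\mathbb EC_m$, with its last $d-j$ coordinates divided by $\varepsilon$, converges to $K_{j,m}\times[0,m]^{d-j}$. We conclude that
$$\lim_{\varepsilon\to0}\frac{v_n}{w_m}=\frac{n!}{(n-d+j)!\,m^{d-j}}\cdot\frac{\pi_j(n-d+j)}{d!\,\mathrm{vol}_j\,K_{j,m}},\tag{12}$$
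where $\mathrm{vol}_0\,K_{0,m}=1$. As $m,n\to\infty$, the second factor tends to $j!/d!$.

**Corollary 13.** *Fix $d$, and take suprema and infima over the nondegenerate distributions with finite first moment.*

*i. If $m\ge3$ and $n\ge md$, then $\sup v_n/w_m=\binom ndm^{-d}$.*

*ii. If $m\ge2$ and $d+1\le n\le m+d-1$, then $\inf v_n/w_m$ lies between $e^{-1}\binom ndm^{-d}$ and $\binom ndm^{-d}$. It equals the latter if $n\le d+2$.*

*iii. None of the inequalities $v_{m+d-1}\le w_m\le v_{md}\le(d^d/d!)\,w_m$ holds with a better constant independent of $m$.*

*iv. If $m\to\infty$ and $n/m\to\lambda\in(0,d)$, then eventually $v_n<w_m$ for some distribution.*

*Proof.* For $j=0$, the limit (12) equals $\binom ndm^{-d}$. Together with Theorems 9 and 10, this proves *i* and *ii*. It also settles the last inequality in *iii*, because $\binom{md}dm^{-d}\to d^d/d!$. For $j=d$, expression (12) tends to $1$ as $m,n\to\infty$, which settles the other two. For $j=d-1$, it tends to $\lambda/d<1$, which proves *iv*. □

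**Remark 14.** The $d$-th root of $\binom ndm^{-d}$ lies between $n/(md)$ and $en/(md)$. Consequently, $v_n^{1/d}$ and $w_m^{1/d}$ can agree up to absolute constants for all distributions only if $n$ is of order $md$.

**Remark 15.** Between the ranges of Theorems 9 and 10, the lower bound of Proposition 8 is still nearly optimal for large $m$. Let $m\to\infty$ and $n/m\to\lambda\in(0,d]$, and let $N$ be a Poisson variable with mean $\lambda$. Then $\Phi_n(1/m)\to\Pr(N\ge d)$, while (12) tends to $\Pr(N=d)/\Pr(N=j)$. At the mode $j=\lfloor\lambda\rfloor$, Chebyshev's inequality gives $\Pr(N=j)\ge\frac34(4\sqrt\lambda+1)^{-1}$. In this limit, the bound is therefore within a factor $7\sqrt d$ of the best possible one.

**Remark 16.** The condition $m\ge3$ in (11) cannot be dropped. In the plane we have $v_4=2v_3$, so (11) with $m=2$ and $n=4$ would say that $w_2\ge\frac43v_3$. By Example 5, the normal distribution has $w_2=\frac2{\sqrt3}v_3<\frac43v_3$.

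## 4 Conclusions

For distributions with finite first moment, the two constructions in [6] give equivalent measures of scatter once the sample size is multiplied by the dimension. The central region $\mathrm D_{\rm ch}^{1/m}(P_\xi)$ determines $v_{md}^{1/d}$ within a factor $e$, with no assumption of symmetry, continuity or log-concavity.

Some constants remain undetermined. We do not know whether the factor $e$ in Theorem 10 can always be omitted, and we have not found the exact range of $v_n/w_m$ for $m+d\le n<md$. We also do not claim that the base $11/10$ in Theorem 4 is optimal. Example 5 shows that it cannot be raised above $\sqrt2$, and it would be interesting to know whether the normal distribution gives the true rate.
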